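# Optimal Prediction Error of Quantum Machine Learning Models Trained on One Copy of Each State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiao, Li, Lu and Yang bound the prediction error of a quantum machine learning (QML) model with $T$ trainable gates and $N$ training examples by $\tilde O(T/N)$. Their learner evaluates every candidate circuit on every example, which is impossible if each example is a single copy of an unknown state. We determine the prediction error in that situation, for the squared error of one measurement outcome. For models on $n\gtrsim\log T$ qubits with trainable gates from a fixed finite set, the minimax prediction error is

$$\Theta\Big(\frac TN\,\min\{n,\ \log\log(N/T)\}^2\Big).$$

For continuous gates it is $\tilde\Theta(T/N)$. The upper bound holds for every data distribution and quadratically improves the best previous single-copy guarantee. The extra factor is a quantum effect: it disappears if the training states are described classically or if the model's observables commute.

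## I. Introduction

A QML model is trained on finitely many examples and judged on new ones. Caro et al. [1] bounded the generalization error of a circuit with $T$ trainable gates by $O(\sqrt{T\log T/N})$. Chen, Jiao, Li, Lu and Yang [2] studied the prediction error of the training-loss minimizer under the $\ell^2$ loss and obtained the faster rate $\tilde O(T/N)$. Their proof bounds the variance of the excess loss by its mean. This Bernstein condition holds when the hypothesis space is convex or contains the regression function.

Two features of Ref. [2] suggest a further question. In one of its applications, phase recognition, the inputs are quantum states. Its appendix also notes that expectation values cannot be read exactly, and turns to losses of the measurable form $\operatorname{Tr}[\mathcal O_y U\rho U^\dagger]$. The squared error of a single measurement outcome is such a loss. But the loss observables of different circuits do not commute, so evaluating one can destroy the data needed for the others. *Does the rate $T/N$ survive when each training state is available only once?*

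Heidari, Padakandla and Szpankowski [3] studied learning measurements from single copies, and Banchi et al. [4] reviewed the role of the number of copies. Building on threshold search [5], Fanizza, Quek and Rosati [6] minimized the risk over $M$ hypotheses to accuracy $\tilde O(\log M/\sqrt N)$. The strongest general guarantee we know is $O(\sqrt{\log M/N})$, due to Chen, O'Donnell, Pelecanos and Wright [7, Theorem A.2]. For circuits it gives $\tilde O(\sqrt{T/N})$. Recent work on finite-shot regression [8] concerns linear readouts of a fixed measurement.

We show that the fast rate survives up to a factor $\min\{n,\log\log(N/T)\}^2$, and that no learner can remove this factor. The upper bound combines a joint measurement that adapts to variance with a noncommutative Bernstein condition. The extra factor is the best constant in that condition. It comes from the unboundedness of triangular truncation of matrices.

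## II. Results

**Problem formulation.** A linear QML model on $n$ qubits has hypothesis space

$$\mathcal H=\{U(\theta)^\dagger\mathcal O\,U(\theta)\},\qquad \|\mathcal O\|\le1 .$$

The circuit $U(\theta)$ contains $T$ trainable gates, each on at most two qubits, and arbitrary fixed gates. An example is a pair $(\rho,y)\sim\mu$ consisting of a state and a label in $[-1,1]$. An observable $A$ predicts $y$ by the outcome of measuring $A$ once. Its mean squared error is

$$R(A)=\mathbb E_\mu\operatorname{Tr}[\rho\,(A-y)^2].$$

This is the $\ell^2$ risk of the function $\operatorname{Tr}\rho A$ used in Ref. [2], plus the variance of the shot.

A *single-copy learner* receives $N$ independent examples, each as a label and one copy of the state. It performs any joint measurement and outputs a description of an observable $\hat G$. Its prediction error is

$$\mathcal E(\hat G)=R(\hat G)-\inf_{A\in\mathcal H}R(A).$$

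Allowing general measurements $\{E_z\}$ as predictors would not help, because $\sum_z z^2E_z\ge(\sum_z zE_z)^2$. We also write $\Delta(A)=R(A)-\min_GR(G)$, with the minimum over all observables. Thus $\inf_{\mathcal H}\Delta$ is the approximation error.

In classical least squares, convexity of the hypothesis space gives fast rates [9]. Here it does not, even for one qubit. We write $\mathsf X,\mathsf Z$ for the Pauli matrices.

**Lemma 1.** *Let $\mathcal H$ be the segment of observables $A_t=\frac12(\mathsf X+t|1\rangle\langle1|)$, $t\in[-1,1]$. Every single-copy learner with output in $\mathcal H$ has $\mathbb E\,\mathcal E\ge 1/(32\sqrt N)$ for some distribution.*

*Proof.* Let $y=0$, and let the input be one of the two fixed states $\cos\eta|0\rangle\mp\sin\eta|1\rangle$, where $\eta=1/(4\sqrt N)$. Then

$$R_\pm(A_t)=\tfrac14\big(1\mp t\sin2\eta+t^2\sin^2\eta\big).$$

Comparing with $t=\pm1$ shows that the two prediction errors of any $A_t$ sum to at least $\frac12(\sin2\eta-\sin^2\eta)\ge\eta/2$. The two states have overlap at least $1-1/(8N)$, so the two-point bound (Lemma 2) applies. ∎

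**Main results.** Define

$$\Lambda(n,x)=\min\{n,\ \lceil\log_2\log_2(4+x)\rceil\}.$$

Below, $C$ denotes a universal constant.

**Theorem 1.** *Let $\mathcal H$ consist of $M\ge2$ observables on $n$ qubits, each of norm at most one. Put $\Lambda=\Lambda(n,N/\ln M)$.*

*(a) There is a single-copy learner, with $\|\hat G\|\le1$, such that for every distribution*

$$\mathbb E\,\mathcal E(\hat G)\le C\Lambda^2\,\frac{\ln M}{N}.$$

*(b) There is a single-copy learner with output $\hat A\in\mathcal H$ such that for every distribution*

$$\mathbb E\,\mathcal E(\hat A)\le C\Lambda^2\,\frac{\ln M}{N}+2\min_{\mathcal H}\Delta .$$

If the model contains an optimal observable, part (b) achieves the fast rate with a circuit from the model itself. The learner in part (a) combines observables nonlinearly, which lets it avoid the obstruction in Lemma 1.

The next theorem shows that $\Lambda^2$ is necessary, even with no approximation error.

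**Theorem 2.** *For all integers $T,q\ge1$ there is a linear QML model on $q+\lceil\log_2(T+1)\rceil+1$ qubits, with $T$ trainable gates taking values in $\{I,\mathsf Z\}$, that has the following property. For every $N\ge3^{2^q}T/16$ and every single-copy learner, some distribution on pure states and labels $\pm1$ satisfies $\min_{\mathcal H}\Delta=0$ and*

$$\mathbb E\,\mathcal E(\hat G)\ge\frac{q^2\,T}{5120\,N}.$$

**Corollary 1.** *Let $N\ge T$ and $n\ge2\lceil\log_2(T+1)\rceil+2$. For a fixed finite set of trainable gates containing $I$ and $\mathsf Z$, the largest minimax prediction error among $n$-qubit models with $T$ trainable gates is*

$$\Theta\big(\Lambda(n,N/T)^2\,T/N\big).$$

*For continuous trainable gates, the lower bound is unchanged and the upper bound grows by at most a factor $O(\log 2N)$.*

For comparison, suppose the learner has classical descriptions of the training states. The loss $\|(A-y)\rho^{1/2}\|_2^2$ is exp-concave in $A$, so progressive mixtures achieve $O(\ln M/N)$ [10]. Single copies give the same rate if the observables in $\mathcal H$ commute, because the learner can measure in their common eigenbasis. The factor $\Lambda^2$ therefore requires both unknown states and noncommuting hypotheses.

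## III. Discussion

One copy of each training state is nearly as useful as its full description. Still, no bound $O(T/N)$ holds uniformly over models. For the models of Theorem 2, the coefficient of $T/N$ at large $N$ is at least quadratic in the number of data qubits.

The results also cover predictions averaged over $k$ shots when $k$ copies of each training state are given. One applies Theorem 1 to $\rho^{\otimes k}$ and the observables $k^{-1}\sum_iA^{(i)}$.

Our bounds concern sample complexity and hold in expectation. The learners measure many examples jointly, and we make no claim that they, or the output in Theorem 1(a), can be implemented efficiently. The exact logarithmic factor for continuous gates remains open.

## Methods

Replacing $y$ by a random sign with mean $y$ changes all risks by the same constant. We therefore assume $y=\pm1$. Each example is then one copy of the *labelled state*

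$$\omega=\mathbb E_\mu[\rho\otimes|y\rangle\langle y|].$$

With $\mathsf y$ the label observable, we have $R(A)=\operatorname{Tr}\omega L(A)$, where $L(A)=(A-\mathsf y)^2$.

Our first tool is the Bernstein condition. For an integer $\Lambda\ge1$, put $\varepsilon_\Lambda=4^{-2^\Lambda}$ if $\Lambda<n$, and $\varepsilon_\Lambda=0$ otherwise.

**Proposition 1.** *For every labelled state and all observables $A,A'$ of norm at most one,*

$$\operatorname{Tr}\omega\big(L(A)-L(A')\big)^2\le700\Lambda^2\big(\Delta(A)+\Delta(A')\big)+32\varepsilon_\Lambda^2 .$$

Our second tool replaces minimization of the training loss.

**Proposition 2.** *Let $h_1,\dots,h_M$ be observables, and let $\beta>0$ satisfy $\beta\|h_a\|\le1/6$ for all $a$. On $m$ copies of the system define*

$$H_a=\beta\sum_{i=1}^mh_a^{(i)},\qquad S=\sum_ae^{-H_a},\qquad E_a=\int_0^\infty(S+t)^{-1}e^{-H_a}(S+t)^{-1}dt .$$

*Then $\{E_a\}$ is a measurement. For every state $\omega$, its outcome $\hat a$ on $\omega^{\otimes m}$ satisfies*

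$$\mathbb E\big[\operatorname{Tr}\omega h_{\hat a}-2\beta\operatorname{Tr}\omega h_{\hat a}^2\big]\le\min_a\operatorname{Tr}\omega h_a+\frac{\ln M}{\beta m}.$$

The measurement is the decoder of Beigi and Tomamichel [11], applied to Gibbs weights. For commuting observables, inequalities of this form are standard in PAC-Bayesian theory [12].

**Proof sketch of Theorem 1.** We split the data into batches of doubling size. Each batch selects a hypothesis by Proposition 2, with losses measured relative to the current predictor. Proposition 1 and the minimax theorem give a rule for merging that hypothesis with the predictor. The gain from merging cancels the variance term. This use of minimax follows the link between fast-rate conditions and mixability developed by van Erven et al. [13]. Details are in Appendix C.

**Proof sketch of Theorem 2.** We construct an input state that rarely occupies a certain vector, while its optimal observable couples to that vector $\Omega(q)$ times more strongly. Reflecting the vector is then hard to detect but costly to ignore. Each trainable gate controls one such reflection. The construction exploits the logarithmic growth of triangular truncation [14]. Details are in Appendix D.

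## Appendix A: Preliminaries

We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_2$ for its Frobenius norm. Put $\|X\|_\omega=(\operatorname{Tr}\omega X^\dagger X)^{1/2}$. This seminorm satisfies $\|YX\|_\omega\le\|Y\|\,\|X\|_\omega$.

### 1. Matrix and testing inequalities

We use the following published results.

* **Crouzeix–Palencia theorem [15].** If $g$ is holomorphic near the numerical range $\{\langle v|Q|v\rangle:\|v\|=1\}$ of a matrix $Q$, then $\|g(Q)\|$ is at most $1+\sqrt2$ times the supremum of $|g|$ on that range.
* **Operator Jensen inequality [16].** If $\mathcal T$ is a unital positive map and $X>0$, then $\mathcal T(\ln X)\le\ln\mathcal T(X)$. We also use that the logarithm is operator monotone.

The next lemma is Le Cam's two-point bound.

**Lemma 2.** *Suppose $\omega_0,\omega_1$ have purifications with overlap at least $1-1/(8N)$. Let $f_0,f_1\ge0$ satisfy $f_0+f_1\ge\gamma$. Then the output $G$ of any measurement on $N$ copies satisfies $\mathbb E_0f_0(G)+\mathbb E_1f_1(G)\ge\gamma/2$.*

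*Proof.* The two laws of $G$ have total variation distance at most $\sqrt{1-(1-1/(8N))^{2N}}\le1/2$. Integrate $f_0+f_1$ against their minimum. ∎

### 2. The optimal observable

The labelled states are exactly

$$\omega=\tfrac12\sum_{y=\pm1}(\sigma+y\tau)\otimes|y\rangle\langle y|,$$

where $\sigma$ is a state and $-\sigma\le\tau\le\sigma$. Diagonalizing the two blocks shows that each arises from a distribution on pure states and labels. For an operator $X$ on the input qubits, $\|X\|_\omega=\|X\sigma^{1/2}\|_2$.

Personick's observable [17] is

$$P=2\int_0^\infty e^{-t\sigma}\tau e^{-t\sigma}dt.$$

It solves $\sigma P+P\sigma=2\tau$, and $-\sigma\le\tau\le\sigma$ gives $\|P\|\le1$. Completing the square in $R(A)=\operatorname{Tr}\sigma A^2-2\operatorname{Tr}\tau A+1$ shows that $P$ is optimal and that

$$\Delta(A)=\|A-P\|_\omega^2. \tag{1}$$

When $\sigma>0$, define $Q=\sigma^{-1/2}P\sigma^{1/2}$ and $Y=\sigma^{-1/2}\tau\sigma^{-1/2}$. Then

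$$\tfrac12(Q+Q^\dagger)=Y,\qquad\|Y\|\le1,\qquad P\sigma^{1/2}=\sigma^{1/2}Q. \tag{2}$$

## Appendix B: Variance and selection bounds

### 1. Proof of Proposition 1

The difficulty is that $\|\cdot\|_\omega$ does not in general control multiplication on the right. For the optimal observable it nearly does.

**Lemma 3.** *If $\sigma>0$, every operator $D$ on the input qubits satisfies*

$$\|DP\|_\omega\le10\Lambda\|D\|_\omega+\varepsilon_\Lambda\|D\|.$$

*Proof.* First let $\Lambda\ge n$. The matrix $Q$ is similar to $P$, so in some orthonormal basis it is upper triangular with real diagonal. By (2), it equals the diagonal of $Y$ plus twice the strictly upper triangular part of $Y$. Repeatedly halving the index set writes the latter as a sum of $n$ matrices. Each consists of submatrices of $Y$ in disjoint rows and columns, so each has norm at most one. Hence $\|Q\|\le2n+1$, and

$$\|DP\|_\omega=\|D\sigma^{1/2}Q\|_2\le(2n+1)\|D\|_\omega.$$

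Now let $\Lambda<n$. Put $w(z)=\tan(\pi z/8)$ and truncate the series for $z=\frac8\pi\arctan w(z)$:

$$g(z)=\frac8\pi\sum_{j=0}^{2^\Lambda-1}\frac{(-1)^j\,w(z)^{2j+1}}{2j+1}.$$

On the strip $|\operatorname{Re}z|<2$, the function $w$ is holomorphic and $|w|<1$. So $|g|\le\frac8\pi(1+\Lambda/2)$ there. By (2), the numerical range of $Q$ lies in $|\operatorname{Re}z|\le1$. The Crouzeix–Palencia theorem therefore gives $\|g(Q)\|\le10\Lambda$.

On $[-1,1]$ we have $|w|<1/2$. The alternating series bound then gives $|g(z)-z|\le4^{-2^\Lambda}$, so $\|P-g(P)\|\le\varepsilon_\Lambda$. Finally,

$$DP\sigma^{1/2}=D\sigma^{1/2}g(Q)+D\big(P-g(P)\big)\sigma^{1/2}.$$

Taking Frobenius norms proves the claim. ∎

*Proof of Proposition 1.* Both sides are continuous in $\omega$, since $\min R$ is attained on the compact unit ball. So assume $\sigma>0$. With $D=A-P$,

$$L(A)-L(P)=(A-2\mathsf y)D+DP.$$

Since $\|D\|\le2$, Lemma 3 and (1) give

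$$\|L(A)-L(P)\|_\omega\le13\Lambda\sqrt{\Delta(A)}+2\varepsilon_\Lambda.$$

The same holds for $A'$. By the triangle inequality,

$$\|L(A)-L(A')\|_\omega^2\le\Big(13\Lambda\big(\sqrt{\Delta(A)}+\sqrt{\Delta(A')}\big)+4\varepsilon_\Lambda\Big)^2\le676\Lambda^2\big(\Delta(A)+\Delta(A')\big)+32\varepsilon_\Lambda^2.\qquad∎$$

### 2. Proof of Proposition 2

Since $\int_0^\infty S(S+t)^{-2}dt=I$, the operators $E_a$ form a measurement. Purify each copy, so that the input is $\psi=\psi_1\otimes\dots\otimes\psi_m$. Define

$$\mathbf H=\sum_a|a\rangle\langle a|\otimes H_a,\qquad K=\sum_a|a\rangle\otimes e^{-H_a/2},\qquad\Phi(t)=K(S+t)^{-1}\psi.$$

Then $K^\dagger K=S$, and $\Phi$ is a unit vector in the space of square-integrable vector-valued functions of $t>0$. Measuring its first register produces $\hat a$.

*Step 1: the mean of $\mathbf H$ is small.* The map

$$\mathcal T(X)=\int_0^\infty(S+t)^{-1}K^\dagger XK(S+t)^{-1}dt$$

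is unital and positive. Since $K^\dagger e^{\mathbf H}K=MI$, we have $\mathcal T(e^{\mathbf H})=MS^{-1}$. Operator Jensen and $S\ge e^{-H_a}$ give

$$\mathcal T(\mathbf H)\le\ln M-\ln S\le\ln M+H_a$$

for every $a$. Hence

$$\langle\Phi|\mathbf H|\Phi\rangle\le\ln M+\beta m\min_a\operatorname{Tr}\omega h_a. \tag{3}$$

*Step 2: each copy has little influence.* Fix $i$, and let $v_a$ be the variance of $h_a$ in $\omega$. Put

$$\mathbf F_i=\beta\sum_a|a\rangle\langle a|\otimes\big(h_a^{(i)}-\operatorname{Tr}\omega h_a\big),\qquad\mathbf V=\beta\sum_a\sqrt{v_a}\,|a\rangle\langle a|\otimes I.$$

Then $\|\mathbf F_i\|\le1/3$ and $\|\mathbf V\|\le1/6$.

For $s\in[0,1]$, define $K_s,S_s,\Phi_s$ as above, with $\mathbf H$ replaced by $\mathbf H-(1-s)\mathbf F_i$. Thus $\Phi_1=\Phi$. As $\mathbf F_i$ commutes with $\mathbf H$,

$$\partial_sK_s=-\tfrac12\mathbf F_iK_s,\qquad\partial_sS_s=-K_s^\dagger\mathbf F_iK_s.$$

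It follows that

$$\partial_s\Phi_s(t)=\Big(K_s(S_s+t)^{-1}K_s^\dagger-\tfrac12\Big)\mathbf F_i\,\Phi_s(t).$$

All these vectors are $O(1/(1+t))$ uniformly in $s$, so the derivative also exists in $L^2$. Since $0\le K_s(S_s+t)^{-1}K_s^\dagger\le I$,

$$\|\partial_s\Phi_s\|\le\tfrac12\|\mathbf F_i\Phi_s\|. \tag{4}$$

At $s=0$ nothing acts on copy $i$, so $\psi_i$ is a tensor factor of $\Phi_0$. Therefore

$$\langle\Phi_0|\mathbf F_i|\Phi_0\rangle=0,\qquad u:=\|\mathbf F_i\Phi_0\|=\|\mathbf V\Phi_0\|.$$

Let $\delta=\max_s\|\Phi_s-\Phi_0\|$. By (4), $\delta\le\frac12(u+\delta/3)$, so $\delta\le3u/5$. Consequently

$$|\langle\Phi|\mathbf F_i|\Phi\rangle|\le2u\delta+\delta^2/3\le1.32\,u^2,\qquad\|\mathbf V\Phi\|\ge u-\delta/6\ge0.9\,u.$$

Together these give

$$|\langle\Phi|\mathbf F_i|\Phi\rangle|\le2\|\mathbf V\Phi\|^2=2\beta^2\,\mathbb E\,v_{\hat a}. \tag{5}$$

*Step 3: sum over the copies.* By the definition of $\mathbf F_i$,

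$$\beta m\,\mathbb E\operatorname{Tr}\omega h_{\hat a}=\langle\Phi|\mathbf H|\Phi\rangle-\sum_i\langle\Phi|\mathbf F_i|\Phi\rangle.$$

Insert (3) and (5), use $v_a\le\operatorname{Tr}\omega h_a^2$, and divide by $\beta m$. ∎

## Appendix C: Proof of Theorem 1

Write $\mathcal H=\{A_1,\dots,A_M\}$, and let $A_*$ minimize $R$ over $\mathcal H$. The choice of $\Lambda$ ensures $\varepsilon_\Lambda^2\le\ln M/N$.

We use $J=\lfloor\log_2(N+1)\rfloor$ disjoint batches of sizes $m_j=2^{j-1}$. The last has size $m_J>N/4$. Summing geometric series shows that, for $\alpha,c\ge0$,

$$r_0\le4,\quad r_j\le\frac{r_{j-1}}4+\frac\alpha{m_j}+c\quad\Longrightarrow\quad r_J\le\frac{16}{N^2}+\frac{8\alpha}N+\frac{4c}3. \tag{6}$$

### 1. Merging two observables

**Lemma 4.** *Let $\kappa=1/(2800\Lambda^2)$. For observables $A,A'$ of norm at most one, there is an observable $G=\mathsf M(A,A')$ of norm at most one such that, for all labelled states simultaneously,*

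$$R(G)\le\tfrac34R(A)+\tfrac14R(A')-\kappa\operatorname{Tr}\omega\big(L(A)-L(A')\big)^2+\varepsilon_\Lambda^2.$$

*Proof.* Set

$$F(G,\omega)=R(G)-\tfrac34R(A)-\tfrac14R(A')+\kappa\operatorname{Tr}\omega\big(L(A)-L(A')\big)^2.$$

For fixed $\omega$, choose $G=P$. Proposition 1 gives

$$F(P,\omega)\le-\tfrac34\Delta(A)-\tfrac14\Delta(A')+\tfrac14\big(\Delta(A)+\Delta(A')\big)+\varepsilon_\Lambda^2\le\varepsilon_\Lambda^2.$$

The function $F$ is continuous, convex in $G$ and linear in $\omega$. Both variables range over compact convex sets. The minimax theorem now gives $\min_G\max_\omega F\le\varepsilon_\Lambda^2$. ∎

The rule $\mathsf M$ does not depend on the distribution, so the learner can apply it.

### 2. Proof of part (a)

Start with $G_0=A_1$. On batch $j$, apply Proposition 2 with

$$h_a=L(A_a)-L(G_{j-1}),\qquad\beta=\kappa/2.$$

This is allowed because $\|h_a\|\le4$. Call the outcome $a_j$ and set $G_j=\mathsf M(A_{a_j},G_{j-1})$. Output $G_J$.

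Batch $j$ is independent of $G_{j-1}$. Conditionally on the earlier batches, Proposition 2 gives

$$\mathbb E\big[R(A_{a_j})-\kappa\operatorname{Tr}\omega h_{a_j}^2\big]\le R(A_*)+\frac{2\ln M}{\kappa m_j}.$$

Lemma 4 implies

$$R(G_j)\le\tfrac34\big[R(A_{a_j})-\kappa\operatorname{Tr}\omega h_{a_j}^2\big]+\tfrac14R(G_{j-1})+\varepsilon_\Lambda^2.$$

So $r_j=\mathbb E\,\mathcal E(G_j)$ obeys (6) with $\alpha=3\ln M/(2\kappa)$ and $c=\varepsilon_\Lambda^2$. Hence $r_J\le C\Lambda^2\ln M/N$. ∎

### 3. Other loss functions and proof of part (b)

The same batches give fast rates for any measurable loss that satisfies a Bernstein condition.

**Proposition 3.** *Let $0\le L_1,\dots,L_M\le I$ be observables and let $B\ge1$. There is a measurement on $N$ copies with the following property. Given a state $\omega$, let $L_*$ minimize $\operatorname{Tr}\omega L_a$ and put $e(a)=\operatorname{Tr}\omega(L_a-L_*)$. If*

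$$\operatorname{Tr}\omega(L_a-L_*)^2\le B\,e(a)+\gamma\quad\text{for all }a,$$

*then the outcome satisfies*

$$\mathbb E\,e(\hat a)\le\frac{16}{N^2}+\frac{200B\ln M}N+\frac\gamma B.$$

*Proof.* Start with $a_0=1$. On batch $j$, obtain $a_j$ from Proposition 2 with $h_a=L_a-L_{a_{j-1}}$ and $\beta=1/(20B)$. The hypothesis gives

$$\operatorname{Tr}\omega h_a^2\le2B\big(e(a)+e(a_{j-1})\big)+4\gamma.$$

So $r_j=\mathbb E\,e(a_j)$ satisfies

$$r_j\le\frac{r_j+r_{j-1}}5+\frac{2\gamma}{5B}+\frac{20B\ln M}{m_j}.$$

Rearrange and apply (6) with $\alpha=25B\ln M$ and $c=\gamma/(2B)$. ∎

For part (b), take $L_a=L(A_a)/4$. Then $\mathcal E(A_a)=4e(a)$ and $\Delta(A_a)=4e(a)+\Delta(A_*)$. Proposition 1 verifies the hypothesis with $B=175\Lambda^2$ and $\gamma=\frac B2\Delta(A_*)+2\varepsilon_\Lambda^2$. Multiplying the conclusion by four proves part (b). ∎

### 4. Extension to circuits

For a fixed finite gate set, we may take $\ln M=\Theta(T)$, repeating hypotheses if necessary. For continuous gates and $\epsilon<1/10$, the space $\mathcal H$ has an operator-norm $\epsilon$-net with $\ln M=O(T\log(T/\epsilon))$ [18]. The risk is $4$-Lipschitz on the unit ball. Applying Theorem 1(a) to the net with $\epsilon=T/(20N)$ completes the upper bounds in Corollary 1.

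## Appendix D: Proof of Theorem 2

### 1. A reflection that is hard to detect

**Lemma 5.** *For every $q\ge1$ there are a labelled state $\omega$ with $q$ input qubits and a projector $D$ on those qubits with the following property. Put $\lambda=\|D\|_\omega$ and $W=I-2D$. Let $\Delta_0,\Delta_1$ denote $\Delta$ for the states $\omega$ and $W\omega W$. Then $\lambda^2\ge3^{-2^q}$, and every observable $G$ satisfies*

$$\Delta_0(G)+\Delta_1(G)\ge\lambda^2q^2/80.$$

*Proof.* Let $d=2^q$. If $q\le12$, take $\sigma=I/d$, $\tau=\mathsf Z_1/d$ and $W=\mathsf X_1$. Then $\lambda^2=1/2$, and the two optimal observables are $\pm\mathsf Z_1$. By (1), $\Delta_0+\Delta_1\ge2$, which suffices.

Now let $q\ge13$. For $1\le j,k\le d$, set

$$\sigma=\operatorname{diag}(p_j),\quad p_j\propto3^{-j},\qquad Y_{jk}=\frac{i}{\pi(j-k)}\ \ (j\ne k),\quad Y_{jj}=0.$$

The Hermitian matrix $Y$ is a Toeplitz matrix with symbol $\theta/\pi-1$ on $(0,2\pi)$, so $\|Y\|\le1$. Thus $\tau=\sigma^{1/2}Y\sigma^{1/2}$ defines a labelled state. Solving $\sigma P+P\sigma=2\tau$ gives

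$$Q_{jk}=\frac{2p_k}{p_j+p_k}\,Y_{jk}.$$

Let $v=d^{-1/2}(1,\dots,1)$. Pair the entries $(j,k)$ and $(k,j)$, and use $p_k\ge3p_j$ for $j>k$. This gives

$$|\langle v|Q|v\rangle|=\frac2{\pi d}\sum_{j>k}\frac1{j-k}\,\frac{p_k-p_j}{p_k+p_j}\ge\frac1{\pi d}\sum_{r=1}^{d-1}\frac{d-r}r=\frac1\pi\sum_{r=2}^d\frac1r\ge\frac q{2\pi}.$$

Let $D$ project onto $\sigma^{-1/2}v$. Then $\lambda=\|\sigma^{-1/2}v\|^{-1}$, so $\lambda^2\ge p_d\ge3^{-d}$. Moreover,

$$\|DP\|_\omega=\|D\sigma^{1/2}Q\|_2=\lambda\|Q^\dagger v\|\ge\frac{\lambda q}{2\pi}.$$

The sum $\Delta_0+\Delta_1$ is minimized by the Personick observable of $(\omega+W\omega W)/2$. We may therefore assume $\|G\|\le1$. The optimal observable for $W\omega W$ is $WPW$, so by (1),

$$\Delta_0(G)=\|G-P\|_\omega^2,\qquad\Delta_1(G)=\|GW-WP\|_\omega^2.$$

The two operators inside these norms differ by $2(DP-GD)$. Since $q\ge4\pi$,

$$\Delta_0(G)+\Delta_1(G)\ge2\|DP-GD\|_\omega^2\ge2\lambda^2\Big(\frac q{2\pi}-1\Big)^2\ge\frac{\lambda^2q^2}{8\pi^2}\ge\frac{\lambda^2q^2}{80}.\qquad∎$$

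### 2. The model and its minimax risk

Take $\omega$, $D$, $W$ and $P$ from Lemma 5. Add a flag qubit and an index register containing the basis states $|0\rangle,\dots,|T\rangle$. Let $C_j$ be the fixed gate that flips the flag on the range of $|j\rangle\langle j|\otimes D$. For $b\in\{0,1\}^T$, define

$$U(b)=\prod_{j=1}^TC_j\,\mathsf Z_{\rm flag}^{\,b_j}\,C_j,\qquad A_b=U(b)^\dagger(I\otimes P)\,U(b).$$

Write $|\underline j\rangle$ for index $j$ with flag zero, and put $b_0=0$. On this block, $U(b)$ acts as $W^{b_j}$ and $A_b$ acts as $W^{b_j}PW^{b_j}$.

Set $\pi_j=1/(16N\lambda^2)$ for $1\le j\le T$. The assumption on $N$ makes $\pi_0=1-\sum_{j\ge1}\pi_j$ nonnegative. Consider the labelled states

$$\omega_b=\sum_{j=0}^T\pi_j\,|\underline j\rangle\langle\underline j|\otimes W^{b_j}\omega W^{b_j}.$$

For any observable $G$, let $G_j=\langle\underline j|G|\underline j\rangle$. Since $\langle\underline j|G^2|\underline j\rangle\ge G_j^2$, under $\omega_b$ we have

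$$R(G)-R(A_b)\ge\sum_{j=0}^T\pi_j\,\Delta_{b_j}(G_j). \tag{7}$$

In particular, $A_b$ is optimal among all observables, so the approximation error is zero.

We finish with Assouad's argument. If $\Psi$ purifies $\omega_{0\cdots0}$, then $U(b)\Psi$ purifies $\omega_b$. When $b$ and $b'$ differ only at $j$, these purifications have overlap

$$1-2\pi_j\lambda^2=1-\frac1{8N}.$$

By Lemmas 2 and 5, the average of $\mathbb E\,\Delta_{b_j}(\hat G_j)$ over uniform $b$ is at least $\lambda^2q^2/320$ for each $j\ge1$. Averaging (7) shows that some $b$ has

$$\mathbb E\,\mathcal E(\hat G)\ge\frac T{16N\lambda^2}\cdot\frac{\lambda^2q^2}{320}=\frac{q^2T}{5120N}.\qquad∎$$

For the lower bound in Corollary 1, take

$$q=\min\{\lfloor n/2\rfloor,\ \lfloor\log_2\log_3(16N/T)\rfloor\},$$

and put any spare qubits in the index register. Then $q\ge1$ and $q=\Omega(\Lambda(n,N/T))$. Enlarging the set of trainable gates does not affect the bound, because $A_b$ is already optimal among all observables.
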